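# Anomaly Detection with Streams of Any Length: Near-Optimality of Permutation-Based Higher Criticism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ streams of $t$ independent observations, $s$ may follow a different distribution from the rest, and neither distribution is known. Stoepker, Castro, Arias-Castro and van den Heuvel showed that, in exponential families, higher criticism calibrated by permutation attains the sparse detection boundary when $\log^3 n\ll t\le n^{o(1)}$. We show that their statistic, maximized over all thresholds, needs only $t\ge2$. Under a mild variance condition, it reaches the limit of all distribution-free tests up to a factor $\log^3 n$, in both the sparse and the dense regime. In the sparse regime this limit is that of an oracle that knows both distributions. In the dense regime it is strictly worse. We also construct one exact rank test that matches the oracle up to logarithmic factors, for every $t\ge2$ and every likelihood ratio with boundedly many monotone pieces. This requires only that the laws of a nominal and an anomalous stream do not merge.

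**Keywords:** higher criticism; permutation test; Hellinger distance; detection boundary

## 1 Introduction

We consider the task of deciding whether a large collection of data streams contains some that behave differently from the others. The data form an array $\mathbf X=(X_{ij}:i\in[n],j\in[t])$ of independent real variables, whose rows are the streams. The hypotheses are

$$
\begin{aligned}
H_0&:\ X_{ij}\sim F_0\text{ for all } i,j,\\
H_1&:\ \text{for some }\mathcal S\subset[n]\text{ of size } s,\quad X_{ij}\sim F_1\text{ if } i\in\mathcal S,\quad X_{ij}\sim F_0\text{ if } i\notin\mathcal S .
\end{aligned}\tag{1}
$$

None of $F_0,F_1,s,\mathcal S$ is known. Throughout, $t\ge2$ and $1\le s\le n/2$.

Permuting the entries of $\mathbf X$ calibrates any statistic exactly, but it also mixes the anomalous observations into the reference distribution. Stoepker et al. (2024, Theorem 4) proved that this has no first-order cost for higher criticism in an exponential family. They assume $s=\lceil n^{1-\beta}\rceil$ with $\beta>1/2$, $t=\omega(\log^3n)$ and $t=n^{o(1)}$, and they treat longer streams by first merging observations. Their proof shows that the permutation distribution of a stream mean is close to its null distribution and has Gaussian tails. For short streams both properties can fail. We show that neither is needed.

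**Contributions:** Our results involve two numbers. The first, $I$, measures the information available to an oracle. The second, $\kappa\le1$, measures how well one anomalous stream can be told from one nominal stream.

1. In exponential families, under a variance condition weaker than the assumptions of Stoepker et al., their test without its grid has full power when $\kappa^2I\gg\log^3n$. No distribution-free test has nontrivial power when $\kappa^2I\to0$ (Theorems 1 and 2). This covers every $t\ge2$ and every $s\le n/2$.
2. The test therefore attains the optimal boundary for long, logarithmic and bounded stream lengths. We also find the boundary in the dense regime, which is not the one they anticipated (Corollary 1).
3. For an arbitrary pair $(F_0,F_1)$ whose likelihood ratio has $m$ monotone pieces, a single rank test has full power when $\kappa^4I\ge m\log^7(nt)$ (Theorem 3). No moment, tail or smoothness assumption is made.

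The main idea is that permutation preserves the marginal law of the observations but destroys the dependence created by a shared stream label. This dependence carries a constant fraction of the oracle's information when $\kappa$ is bounded away from zero. A convexity argument shows that some threshold on the stream sums detects it.

**Related work:** For a known normal null, the detection boundary is due to Ingster (1997), and Donoho and Jin (2004) showed that higher criticism attains it. General known nulls are studied by Cai and Wu (2014), Ditzhaus and Janssen (2018) and Kotekal (2021). Our number $I$ is a variant of the Hellinger and truncated-moment quantities in those papers. Chan (2023) found the boundary for a known exponential family when $t$ is proportional to $\log n$.

For an unknown null, the closest work after Stoepker et al. (2024) is the rank test of Stoepker, Castro and Arias-Castro (2023). It allows a different null in each column, which we do not. Its guarantee requires $\log n\ll t\ll n$, and it generally loses a constant factor in signal strength. Kim, Balakrishnan and Wasserman (2022) obtain minimax rates for permutation tests in other problems.

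Zhao, Cai and Li (2017) and Arias-Castro, Huang and Verzelen (2020) detect sparse dependence between two sequences with unknown marginals. That problem resembles our case $t=2$, although their statistics are different. The Jeffreys divergence, which enters our Lemma 4, is also used by Chen, Hore and Barber (2026) to measure signal strength in conditional independence testing.

**Organization:** Section 2 describes the oracle, and Section 3 what changes when $F_0$ is unknown. Section 4 presents the two tests, and Section 5 lists open questions. The proofs are in Section 6 and the Appendix.

**Notation:** Put $\varepsilon=s/n$. Let $f_0,f_1$ be densities of $F_0,F_1$, and let $L=f_1/f_0\in[0,\infty]$. A stream has law $Q_k=F_k^{\otimes t}$ and density $q_k$, and $\Lambda=q_1/q_0$. Expectation under $F_k$ or $Q_k$ is $\mathbb E_k$. The squared Hellinger distance between densities $a,b$ is $H^2=\int(\sqrt a-\sqrt b)^2$, and $h=H(F_0,F_1)$.

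Limits are taken as $n\to\infty$, and $t,s,F_0,F_1$ may depend on $n$. The level $\alpha\in(0,1)$ is fixed. Power means minimum power over $\mathcal S$, and a test is *powerless* if its power is at most $\alpha+o(1)$. The constants $c,C>0$ may change from line to line. They are absolute, except that under Condition (R) below they may depend on its constants.

## 2 An important benchmark: the oracle

An *oracle test* may depend on $F_0,F_1,s$, and needs level $\alpha$ only under the true $F_0$. Define

$$I=I(s)=s\,\mathbb E_1\min(\varepsilon\Lambda,1).\tag{2}$$

Up to a factor of two, $\min(\varepsilon\Lambda,1)$ is the posterior probability that a stream is anomalous when the prior probability is $\varepsilon$. So $I$ counts the anomalous streams, each weighted by how recognizable it is.

**Proposition 1.** *For any $F_0,F_1$, every oracle test has power at most $\alpha+3\sqrt I$.*

It is immediate from (2) that

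$$I(s)\le s,\qquad I(s)\ge (s/s_0)\,I(s_0)\quad\text{for } s\ge s_0.\tag{3}$$

Losing a factor in $I$ thus costs at most the same factor in the number of anomalous streams.

For example, let $F_0=\mathcal N(0,1)$, $F_1=\mathcal N(\sqrt{2r\log(n)/t},1)$ and $s=\lceil n^{1-\beta}\rceil$. Then $I$ grows polynomially when $r>\rho^*(\beta)$ and decays polynomially when $r<\rho^*(\beta)$ (Section 6.11), where

$$\rho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

## 3 Detection when the null distribution is unknown

A test is *distribution-free* if it has level $\alpha$ whenever the entries of $\mathbf X$ are i.i.d. Under $H_1$, a stream chosen at random has law $P$, while a permuted stream resembles a draw from $\bar Q$, where

$$P=(1-\varepsilon)Q_0+\varepsilon Q_1,\qquad \bar Q=\bar F^{\otimes t},\qquad \bar F=(1-\varepsilon)F_0+\varepsilon F_1 .$$

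Write $p,\bar q,\bar f$ for their densities, and define

$$\kappa=\min(1,th^2).$$

This number is of the same order as $H^2(Q_0,Q_1)$. A distribution-free test has to separate $P$ from every i.i.d. law, and the next inequality bounds that separation from below.

**Proposition 2.** *For any $F_0,F_1$ and any distribution $F$, we have $nH^2(P,F^{\otimes t})\ge c\,\kappa^2I$.*

**Exponential families:** Let $F_0$ have variance $\sigma_0^2\in(0,\infty)$. Put $\psi(\theta)=\log\int e^{\theta x}dF_0(x)$, and assume that $\theta_*=\sup\{\theta:\psi(\theta)<\infty\}$ is positive. In the exponential model, $L(x)=e^{\theta x-\psi(\theta)}$ for some $\theta\in(0,\theta_*)$.

**Condition (R).** There are constants $\eta\in(0,1]$ and $v_0,v_1>0$, not depending on $n$, such that $\psi$ is finite and $v_0\le\psi''\le v_1$ on $[0,(1+\eta)\theta+\eta]$.

Since $\psi''$ is continuous and positive on $[0,\theta_*)$, the condition holds for every fixed $F_0$ when $\limsup\theta<\theta_*$. This includes the setting of Stoepker et al. (2024), where $\theta\to0$. For a fixed normal $F_0$ it holds for every sequence $\theta$. Under (R),

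$$\kappa\asymp\min(1,t\theta^2),\qquad\text{and}\qquad I\asymp s^2/n\ \text{ when } t\theta^2\le\eta^2 .\tag{4}$$

**Theorem 1.** *In the exponential model under (R), every distribution-free test is powerless if $\kappa^2I\to0$.*

## 4 Calibration by permutation

Let $\pi$ be a uniform permutation of the $nt$ positions, independent of $\mathbf X$, and let $\mathbf X^\pi$ be the permuted array. The *permutation test based on* a statistic $T$ rejects when

$$\mathbb P\big(T(\mathbf X^\pi)\ge T(\mathbf X)\mid\mathbf X\big)\le\alpha .$$

Every such test is distribution-free (Lehmann and Romano, 2005, Section 15.2).

### 4.1 Higher criticism on the stream sums

Let $Y_i(\mathbf X)=\sum_jX_{ij}$, and define

$$N_u=\sum_{i}\mathbf 1\{Y_i(\mathbf X)\ge u\},\qquad \hat P_u=\mathbb P\big(Y_1(\mathbf X^\pi)\ge u\mid\mathbf X\big),$$

$$T(\mathbf X)=\sup_{u\in\mathbb R}\frac{N_u-n\hat P_u}{\sqrt{n\hat P_u(1-\hat P_u)}},$$

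with $0/0=0$. This is the statistic of Stoepker et al. (2024), except that $u$ is not restricted to a grid. A positive supremum is attained at one of the $n$ observed sums.

**Theorem 2 (Streams of any length).** *Consider the exponential model under (R), with any $t\ge2$ and $1\le s\le n/2$. The permutation test based on $T$ has power tending to one if*

$$\kappa^2I/\log^3n\to\infty .$$

At $t=1$ the statistic is invariant under permutations, so the range of $t$ cannot be enlarged. Theorems 1 and 2 reduce the computation of detection boundaries to the evaluation of $\kappa^2I$.

**Corollary 1.** *Fix $F_0$ and let $s=\lceil n^{1-\beta}\rceil$, with $\beta\in(1/2,1)$ in (a)–(c) and $\beta\in(0,1/2)$ in (d). In each case, the test of Theorem 2 has power tending to one under the displayed inequality.*

*(a) Let $\theta=\sqrt{2r\log(n)/(\sigma_0^2t)}$. Assume that $t=\omega(\log n)$, or that $F_0$ is normal and $t\ge2$ is arbitrary. The condition is*
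$$r>\rho^*(\beta).$$

*(b) Let $t/\log n\to a\in(0,\infty)$, and fix $\theta<\theta_*/2$. The condition is*
$$\beta<\min_{1\le\lambda\le2}\frac{1+a[\psi(\lambda\theta)-\lambda\psi(\theta)]}{\lambda}.$$

*(c) Let $F_0$ be the standard exponential distribution, let $2\le t=o(\log n)$, and fix $\theta\in(0,1)$. The condition is*
$$\theta>\beta.$$

*(d) Let $t\ge2$ be arbitrary and $\theta\asymp n^{r-1/2}/\sqrt t$, with $r<1/2$. The condition is*
$$r>1/4+\beta/2.$$

*Under the reverse strict inequality, all oracle tests are powerless in (a)–(c), and all distribution-free tests are powerless in (d).*

Part (a) contains the guarantee of Stoepker et al. and removes their upper limit on $t$. It also weakens their lower limit to $t=\omega(\log n)$. This cannot be weakened further for general $F_0$, since the boundary in (b), which is that of Chan (2023), depends on $F_0$. Parts (a) and (c) cover fixed $t$ in the two models of their simulations, where they observed near-oracle power for very short streams.

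In the last remark of their Section 4, they anticipate full power in the dense regime for $r>\beta$ and long streams. By (d), no distribution-free test achieves this when $\beta<r<1/4+\beta/2$, however long the streams are.

### 4.2 Beyond exponential families

Outside the exponential model, stream sums may discard most of the information. We therefore transform the observations by a score function and maximize over scores. Choosing rank scores from the data is an old idea (Hájek, 1962).

To make this maximization affordable, we normalize by the observed count, as Donoho and Jin (2008) do:

$$\tilde T(\mathbf X)=\sup_{u:\,N_u\ge1}\frac{N_u-n\hat P_u}{\sqrt{N_u}} .$$

Let $\mathcal G_K$ consist of the integer-valued functions $g$ with $|g|\le(nt)^3$ that are constant on each interval of some partition of $\mathbb R$ into at most $K$ intervals. Apply $g$ entrywise and put

$$T_{\rm rank}(\mathbf X)=\sup_{K\ge1}\ \sup_{g\in\mathcal G_K}\frac{\tilde T(g(\mathbf X))}{\sqrt K}.$$

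This statistic depends on the data only through their ranks, ties included.

We say that $L$ *has $m$ monotone pieces* if some version of it is monotone on each of $m$ intervals that partition $\mathbb R$. Every pair with monotone likelihood ratio has $m=1$. Two normal laws, or a Pareto law and its shift, have $m\le2$. A Cauchy or Student law and its shift have $m\le3$.

**Theorem 3 (Arbitrary distributions).** *Let $t\ge2$ and $1\le s\le n/2$. Let $F_0,F_1$ be any distributions for which $L$ has $m$ monotone pieces, where $m$ may depend on $n$. The permutation test based on $T_{\rm rank}$ has power tending to one if*

$$\kappa^4I\ge m\log^7(nt).$$

The test does not use $m$. Both tests can now be compared directly with the oracle, without parameterizing the signal.

**Corollary 2.** *Suppose that some oracle test has power at least $\alpha+c_0$ against $s_0$ anomalous streams, for a fixed $c_0>0$.*

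*(a) Consider the exponential model with $F_0$ fixed, $\theta$ arbitrary and $s_0=o(\sqrt n)$. The test based on $T_{\rm rank}$ has power tending to one when $s=\omega(s_0\log^7(nt))$. Under (R), so does the test based on $T$ when $s=\omega(s_0\log^3n)$.*

*(b) If $L$ has $m$ monotone pieces and $\liminf\kappa>0$, the test based on $T_{\rm rank}$ has power tending to one when $s=\omega(s_0\,m\log^7(nt))$.*

Some dependence on $\kappa$ is unavoidable even for sparse alternatives. The linear dependence on $m$ is optimal up to logarithms.

**Proposition 3.** *Let $F_0$ be uniform on $[0,1]$, and let $s\to\infty$ with $s=o(\sqrt n)$.*

*(a) For any $t\ge2$, there is an $F_1$ with $m=1$ against which an oracle test has power tending to one, while every distribution-free test is powerless.*

*(b) For $t=\lceil\log_2n\rceil$ and $m=2st^2$, there is a family of laws $F_1$, each with $m$ monotone pieces, $\kappa=1$ and $I=s$, over which every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$.*

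## 5 Discussion

Two observations per stream are enough to replace knowledge of the null distribution, up to logarithmic factors. What matters for this is that $th^2$ stays away from zero, and the length itself plays no further role.

Several questions remain open. We do not claim that the powers of the logarithm are sharp. When $\kappa\to0$, we identify the distribution-free limit only in exponential families, and the factor $\kappa^4$ in Theorem 3 is probably not optimal. The theorems concern exact permutation probabilities, and we report no simulations. The probabilities in $T$ can be approximated by Monte Carlo as in Stoepker et al. (2024), but we know no efficient way to carry out the maximization in $T_{\rm rank}$.

## 6 Proof of the main results

### 6.1 Preliminaries

We use three standard facts.

**(F1)** For densities $a,b$, we have $H^2\le\int(a-b)^2/(a+b)\le2H^2$. The distance $H$ is a metric, does not increase under measurable maps, and is subadditive over products.

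**(F2)** A convex function of a hypergeometric variable has expectation at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). In particular, the overlap $O=|\mathcal S\cap\mathcal S'|$ of two independent uniform $s$-subsets of $[n]$ satisfies

$$\mathbb E\,y^{O}\le\exp\{s\varepsilon(y-1)\},\qquad y\ge1.\tag{5}$$

**(F3)** Nondecreasing functions of disjoint blocks of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983, Theorem 2.11 and Property P6). They are therefore nonpositively correlated, and their sum obeys the Chernoff and Bernstein bounds for independent summands. Stoepker et al. (2024) introduced this tool for the present problem.

Let $Y$ denote the sum of a stream. Let $Y^{(k)}$ be a sum of $k$ draws from $F_1$ and $t-k$ draws from $F_0$, all independent. Let $\nu$ be the hypergeometric number of anomalous entries in a permuted stream. Under $H_1$, put

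$$a_u=\mathbb EN_u/n=P(Y\ge u),\qquad b_u=\mathbb E\hat P_u=\mathbb P(Y^{(\nu)}\ge u),$$

$$D=\sqrt n\,\sup_{u:\,a_u>0}\frac{(a_u-b_u)_+}{\sqrt{a_u}} .$$

The first two lemmas reduce the power analysis to a lower bound on $D$.

**Lemma 1.** *For every fixed array $\mathbf x$ and every $\lambda>0$,*

$$\mathbb P(T(\mathbf x^\pi)\ge\lambda)\le ne^{-3\lambda^2/8}+11/\lambda,\qquad \mathbb P(\tilde T(\mathbf x^\pi)\ge\lambda)\le ne^{-\lambda^2/2}.$$

**Lemma 2.** *Let $F_1$ stochastically dominate $F_0$. Under $H_1$, both $T(\mathbf X)$ and $\tilde T(\mathbf X)$ are at least $D/3$ with probability at least $1-40/D^2$.*

The next three lemmas supply such lower bounds.

**Lemma 3.** *Let $F_1$ stochastically dominate $F_0$. Let $W$ be a nonnegative, nondecreasing, convex function of $Y$ with $\mathbb E_{\bar Q}W<\infty$. For every $M\in(0,\infty]$,*

$$\mathbb E_PW-\mathbb E_{\bar Q}W\le\frac D{\sqrt n}\int_0^M\sqrt{P(W>w)}\,dw+\int_M^\infty P(W>w)\,dw .$$

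**Lemma 4.** *Let $\log L$ be an increasing affine function, and let $\kappa^2I\ge1$. Suppose that $\mathbb E_1\Lambda^\gamma\le e^B$ for some $\gamma\in(0,1]$ and $B\ge0$. Then, for $n$ larger than an absolute constant,*

$$D\ge c\,\kappa^2\sqrt I/M,\qquad M=\gamma^{-1}\{B+\log(n^2/\gamma)\}.$$

**Lemma 5.** *Let $n\ge100$, let $F_0,F_1$ have means $\mu_0<\mu_1$, and put $x=t(\mu_1-\mu_0)/8$. Suppose that each of the events $\{Y^{(k)}\ge\mathbb EY^{(k)}+x\}$, $0\le k\le t$, and $\{Y^{(t)}\le\mathbb EY^{(t)}-x\}$ has probability at most $n^{-2}$. Then $D\ge\sqrt s/12$.*

### 6.2 Proof of Theorem 1

Write $\tau=t\theta^2$. We first verify (4). We have $1-h^2/2=\exp\{\psi(\theta/2)-\psi(\theta)/2\}$, and the exponent lies between $-v_1\theta^2/8$ and $-v_0\theta^2/8$. Hence $\kappa\asymp\min(1,\tau)$.

Since $Q_1(\Lambda\le y)\le y$, we always have $I\ge s\varepsilon\,\mathbb E_1\min(\Lambda,1)\ge s\varepsilon/2$. If $\tau\le\eta^2$, then $2\theta$ lies in the interval in (R), and

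$$I\le s\varepsilon\,\mathbb E_1\Lambda=s\varepsilon\,e^{t[\psi(2\theta)-2\psi(\theta)]}\le s\varepsilon\,e^{v_1\tau}.$$

This proves (4).

By passing to subsequences, we may assume that $\kappa$ is bounded away from zero or that $\kappa\to0$. In the first case $I\to0$, and Proposition 1 applies.

In the second case, we compare the alternative with uniformly random $\mathcal S$ to the null under which all entries have law $\bar F$. Han and Niles-Weed (2024) study comparisons of this type in general; here a direct calculation suffices. Put

$$d=\int\frac{(f_1-f_0)^2}{\bar f}\le2(e^{v_1\theta^2}-1),$$

so that $td\le C\kappa$. An entry of stream $i$ has density $\bar f+\xi_i(f_1-f_0)$, where $\xi_i=\mathbf 1\{i\in\mathcal S\}-\varepsilon$. For two independent copies of $\mathcal S$, we have $\sum_i\xi_i\xi_i'=O-s\varepsilon$. By (5), the second moment of the likelihood ratio is

$$\mathbb E\prod_i(1+\xi_i\xi_i'd)^t\le\mathbb E\,e^{td(O-s\varepsilon)}\le\exp\{s\varepsilon(e^{td}-1-td)\}\le e^{C\kappa^2I}\to1 .$$

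The total variation distance between the two laws therefore tends to zero. ∎

### 6.3 Proof of Theorem 2

We show that $D^2\ge c\kappa^2I/\log^2n$, so that $D^2/\log n\to\infty$. Lemma 2 then gives $T(\mathbf X)\ge2\sqrt{\log n}$ with probability tending to one. On that event, Lemma 1 bounds the $p$-value by $n^{-1/2}+6/\sqrt{\log n}$, which proves the theorem.

The statistic is invariant under shifts, so we may take $F_0$ centered. Then $0\le\psi(y)\le v_1y^2/2$ on the interval in (R). Write $\tau=t\theta^2$, and let $A$ be a large constant.

**Weak signals, $\tau\le\eta^2$:** Take $\lambda=\eta/(3\sqrt t)$ and $W=e^{\lambda Y-t\psi(\lambda)}$. Put

$$d=e^{\psi(\theta+\lambda)-\psi(\theta)-\psi(\lambda)}-1\ge v_0\theta\lambda.$$

Keeping only the term $k=2$ in the sum below gives

$$\mathbb E_PW-\mathbb E_{\bar Q}W=1-\varepsilon+\varepsilon(1+d)^t-(1+\varepsilon d)^t=\sum_{k=2}^t\binom tk(\varepsilon-\varepsilon^k)d^k\ge c\,\varepsilon\tau .$$

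Also $\mathbb E_PW^3\le\exp\{tv_1(\theta+3\lambda)^2/2\}\le C$, so $\int_0^\infty\sqrt{P(W>w)}\,dw\le C$. Lemma 3 and (4) give $D^2\ge cn\varepsilon^2\tau^2\ge c\kappa^2I$.

**Moderate signals, $\eta^2<\tau\le A\log n$:** Here $\kappa\ge c$ and

$$\mathbb E_1\Lambda^\eta=e^{t[\psi((1+\eta)\theta)-(1+\eta)\psi(\theta)]}\le e^{2v_1\tau}.$$

Lemma 4 applies with $\gamma=\eta$ and $M\le C\log n$. It gives $D^2\ge cI/\log^2n$.

**Strong signals, $\tau>A\log n$:** The means differ by $\psi'(\theta)\ge v_0\theta$. The log moment generating function of $Y^{(k)}-\mathbb EY^{(k)}$ is at most $tv_1\lambda^2/2$ for $0\le\lambda\le\eta\theta$. For $k=t$, the same bound holds for $-\theta\le\lambda\le0$.

Chernoff's bound with $|\lambda|=\theta\min\{\eta,v_0/(8v_1)\}$ shows that each event in Lemma 5 has probability at most $e^{-c\tau}$. This is at most $n^{-2}$ when $A$ is large enough. Hence $D^2\ge cs\ge cI$. ∎

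### 6.4 Proof of Theorem 3

Put $\delta=1/(nt)$ and $\ell=\log(nt)$. The hypothesis implies $I\to\infty$ and $\kappa\ge n^{-1/4}$.

**Reduction to one score:** For a fixed array $\mathbf x$, the class $\mathcal G_K$ produces at most $(nt+1)^{K-1}(2(nt)^3+1)^K\le\delta^{-5K}$ arrays $g(\mathbf x)$. By Lemma 1,

$$\mathbb P\big(T_{\rm rank}(\mathbf x^\pi)>4\sqrt\ell\big)\le\sum_{K\ge1}\delta^{-5K}\,n\,\delta^{8K}\le\delta .$$

It therefore suffices to find $K\le Cm\ell^{3/2}$ and a nonrandom $g\in\mathcal G_K$ such that, with probability tending to one,

$$\tilde T(g(\mathbf X))\ge c\kappa^2\sqrt I/\ell^2.\tag{6}$$

Indeed, (6) gives $T_{\rm rank}(\mathbf X)\ge c\ell^{3/4}$, which eventually exceeds $4\sqrt\ell$.

Our $g$ will be a nondecreasing function of $L$ with $O(\ell^{3/2})$ values. It then has $O(m\ell^{3/2})$ pieces, and its law under $F_1$ dominates its law under $F_0$. By Lemma 2, it is enough to bound $D$, computed for $g(\mathbf X)$, below by the right side of (6).

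**Small perturbations:** Suppose that $F_0$ and $F_1$ are changed by $O(\delta^2)$ in total variation. Then the law of $\mathbf X$ changes by $O(\delta)$, and $th^2$ changes by $O(1/n)$. The integrand in

$$I=s\int\min(\varepsilon q_1^2/q_0,\,q_1)$$

is $\varepsilon^{-1}$-Lipschitz in $q_0$ and $2$-Lipschitz in $q_1$, so $I$ changes by $O(\delta)$. Thus $\kappa$ and $I$ change by factors $1+o(1)$, and we may make such changes when proving (6).

First replace $F_k$ by $(1-\delta^2)F_k+\delta^2F_{1-k}$. The new likelihood ratio is an increasing function of the old one, and $z=\log L$ now satisfies $|z|\le2\ell$. Put $\zeta=\min(|z|,1)$. Since $|f_1-f_0|/(f_0+f_1)=\tanh(|z|/2)\asymp\zeta$, we have pointwise

$$(f_0+f_1)\zeta^2\asymp|f_1-f_0|\zeta\asymp(\sqrt{f_1}-\sqrt{f_0})^2.\tag{7}$$

Let $A$ be a large absolute constant.

**The case $th^2>A\ell$:** Take $g=\operatorname{sign}(z)\,2^{\lfloor\log_2(\zeta/\delta)\rfloor}$ where $\zeta\ge\delta$, and $g=0$ elsewhere. This integer score has $O(\ell)$ values, and $\zeta/2\le\delta|g|\le\zeta$ wherever it is nonzero.

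By (7), the means of $\delta g$ under $F_1$ and $F_0$ differ by at least $ch^2-C\delta^2\ge ch^2/2$. Both variances are at most $Ch^2$, and $|\delta g|\le1$. Bernstein's inequality bounds each probability in Lemma 5 by $e^{-cth^2}\le n^{-2}$. So $D\ge\sqrt s/12\ge\sqrt I/12$, and (6) follows.

**The case $th^2\le A\ell$:** We quantize the likelihood ratio. Geometric bins are a known way to preserve a Hellinger distance (see Pensia, Jog and Loh, 2024). Here they must also preserve $I$.

Divide $[-2\ell,2\ell]$ into intervals, called bins. One bin is $[-\delta,\delta]$. From there to $\pm1$, successive endpoints have ratio at most $1+\ell^{-1/2}$. Beyond $\pm1$, they are at most $\ell^{-1/2}$ apart. This takes $O(\ell^{3/2})$ bins, and the bin containing $z$ has length

$$\Delta\le\max(\ell^{-1/2}\zeta,\,2\delta).$$

Replace each observation by the bin containing its $z$, and mark the new quantities with primes. Then $L'=\mathbb E_0[L\mid\text{bin}]$, and $z'=\log L'$ lies in that bin. On bins of probability zero, let $z'$ be any point of the bin. For large $n$ we have $\zeta'\ge\zeta/2-2\delta$, so (7) gives $h^2\le Ch'^2+C\delta^2$. Hence $\kappa'\ge c\kappa$, while $h'\le h$ by (F1).

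To compare $I'$ with $I$, note that $|L/L'-1|\le2\Delta$. Therefore

$$\mathbb E_1[L\mid\text{bin}]=L'\,\mathbb E_0[(L/L')^2\mid\text{bin}]\le L'(1+4\Delta^2).$$

By independence and Jensen's inequality,

$$\mathbb E_1[\min(\varepsilon\Lambda,1)\mid\text{bins}]\le\exp\Big(4\sum_{j=1}^t\Delta_j^2\Big)\min(\varepsilon\Lambda',1).$$

By (7), $\mathbb E_1e^{\zeta^2}\le1+2\mathbb E_1\zeta^2\le e^{Ch^2}$. Markov's inequality gives $\sum_j\zeta_j^2\le C\ell$, and hence $\sum_j\Delta_j^2\le C$, except with $Q_1$-probability $\delta$. The event $\{\sum_j\Delta_j^2\le C\}$ depends only on the bins. It follows that $I\le CI'+s\delta$, so $I'\ge cI$.

Now take $g=\lfloor z'/\delta^2\rfloor$, which satisfies $|g|\le\delta^{-3}$ for large $n$. Replace the anomalous law of the bin by the law whose likelihood ratio is proportional to $e^{\delta^2g}$. This is a perturbation of size $O(\delta^2)$. The likelihood ratio is now a function of $g$, so passing from bins to values of $g$ leaves $h,\kappa,I$ unchanged.

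Drop the primes. The resulting pair has $\log L$ affine and increasing in $g$, with $|\log L|\le3\ell$ and $th^2\le2A\ell$. For $\gamma=1/\ell$,

$$\mathbb E_1L^\gamma-1=\mathbb E_0\big[L^{1+\gamma}-1-(1+\gamma)(L-1)\big]\le C\,\mathbb E_0(\sqrt L-1)^2=Ch^2 .$$

To see the inequality, bound the bracket by $\gamma(L-1)^2$ when $L\le4$, using concavity of $L^\gamma$, and by $e^3L$ when $L>4$. Thus $\mathbb E_1\Lambda^\gamma\le e^{C\ell}$. Lemma 4 applies with $M\le C\ell^2$, and (6) follows. ∎

### 6.5 Proof of Proposition 2

For $k\ge t/3$,

$$H^2(F_0^{\otimes k},F_1^{\otimes k})=2\{1-(1-h^2/2)^k\}\ge2(1-e^{-\kappa/6})\ge\kappa/4.\tag{8}$$

Since $t\ge2$, a stream can be split into two blocks $A$ and $B$, each of length at least $t/3$. In this proof, $a_k$ and $b_k$ denote the densities of these blocks under $Q_k$, and $p_A,p_B$ their densities under $P$. Then

$$p-p_Ap_B=\varepsilon(1-\varepsilon)(a_1-a_0)(b_1-b_0),\qquad p+p_Ap_B\le2p_A(b_0+b_1).$$

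Put $G=H(p,p_Ap_B)$. Using $\varepsilon(a_1-a_0)=p_A-a_0$, together with (F1) and (8),

$$2G^2\ge\frac{(1-\varepsilon)^2}{2}\int\frac{(p_A-a_0)^2}{p_A}\int\frac{(b_1-b_0)^2}{b_0+b_1}\ge\frac\kappa{32}H^2(p_A,a_0).$$

The same holds with the blocks exchanged. Hence

$$H(P,Q_0)\le G+H(p_A,a_0)+H(p_B,b_0)\le17G/\sqrt\kappa .$$

Each block marginal of $P$ is within $H(P,F^{\otimes t})$ of the corresponding marginal of $F^{\otimes t}$, so $G\le3H(P,F^{\otimes t})$. We obtain

$$H^2(P,F^{\otimes t})\ge c\kappa H^2(P,Q_0).\tag{9}$$

Let $\chi=\int(q_1-q_0)^2/p$. By (F1) and (8), $\chi\ge\kappa/4$. Since $q_0\le2p$, (F1) also gives $H^2(P,Q_0)\ge\varepsilon^2\chi/6$. Finally, $\min(\varepsilon\Lambda,1)\le2\varepsilon q_1/p$, so

$$\frac In\le2\varepsilon^2\int\frac{q_1^2}p=2\varepsilon^2\{1+(1-\varepsilon)^2\chi\}\le\frac{10\varepsilon^2\chi}\kappa\le\frac{60}\kappa H^2(P,Q_0).$$

Combining this with (9) proves the claim. ∎

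### 6.6 Proof of Lemma 1

The numbers $\hat P_u$ do not change under permutation. Only the finitely many values $u$ of $Y_1(\mathbf x^\pi)$ need to be considered.

Fix either statistic. For $k\in[n]$, let $u_k$ be the smallest such $u$ at which the count $N_u=k$ would give a ratio of at least $\lambda$. Discard $k$ if there is no such $u$. Since $N_u$ is nonincreasing in $u$, the probability in question is at most $\sum_k\mathbb P(N_{u_k}\ge k)$, with the counts computed from $\mathbf x^\pi$. Fact (F3) applies to these counts.

Fix $k$, and write $\rho=\hat P_{u_k}$ and $d=k-n\rho>0$. For $\tilde T$, Chernoff's bound gives

$$\mathbb P(N_{u_k}\ge k)\le e^{-k\log(k/(n\rho))+d}\le e^{-d^2/(2k)}\le e^{-\lambda^2/2}.$$

For $T$, we have $d\ge\lambda\sigma$, where $\sigma^2=n\rho(1-\rho)$. Chebyshev's and Bernstein's inequalities give

$$\mathbb P(N_{u_k}\ge k)\le\min\Big\{\lambda^{-2},\ \exp\Big(-\frac{d^2}{2\sigma^2+\frac23(1-\rho)d}\Big)\Big\}.$$

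If $d\le n\rho$, the exponential is at most $e^{-3\lambda^2/8}$. Otherwise $\sigma^2\le d$ and $d\ge k/2$, so it is at most $e^{-3k/16}$. To finish, note that

$$\sum_{k\ge1}\min(\lambda^{-2},e^{-3k/16})\le\lambda^{-1}\sum_{k\ge1}e^{-3k/32}\le11/\lambda.\qquad∎$$

### 6.7 Proof of Lemma 2

By independence, $\operatorname{Var}N_u\le na_u$.

Given $\pi$, the streams of $\mathbf X^\pi$ are independent. The conditional probability that stream $i$ has sum at least $u$ is a nondecreasing function of its number of anomalous entries, by stochastic dominance. Apply (F3) to the array of labels that mark the anomalous entries. It shows that these conditional probabilities are nonpositively correlated, and hence so are the indicators in $N_u(\mathbf X^\pi)$. Since $n\hat P_u=\mathbb E[N_u(\mathbf X^\pi)\mid\mathbf X]$,

$$\operatorname{Var}(n\hat P_u)\le\operatorname{Var}N_u(\mathbf X^\pi)\le nb_u .$$

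Choose $u$ with $d:=n(a_u-b_u)\ge0.9D\sqrt{na_u}$. By Chebyshev's inequality, $N_u$ and $n\hat P_u$ are both within $d/4$ of their means, except with probability at most $32na_u/d^2\le40/D^2$.

On that event, $N_u-n\hat P_u\ge d/2$ and $n\hat P_u\le N_u\le\frac54na_u$. Both statistics are then at least $0.9D/\sqrt5\ge D/3$. ∎

### 6.8 Proof of Lemma 3

Write $W=\Phi(Y)$. We first check that $k\mapsto\mathbb E\Phi(Y^{(k)})$ is convex. Take independent pairs $(\xi_i,\xi_i')$, $i=1,2$, with $\xi_i\sim F_0$, $\xi_i'\sim F_1$ and $\xi_i\le\xi_i'$. Let $Z$ be the sum of the other $t-2$ entries. A second difference of the sequence is the expectation of

$$\Phi(Z+\xi_1'+\xi_2')-\Phi(Z+\xi_1'+\xi_2)-\Phi(Z+\xi_1+\xi_2')+\Phi(Z+\xi_1+\xi_2),$$

which is nonnegative because $\Phi$ is convex.

By (F2), $\mathbb E\Phi(Y^{(\nu)})\le\mathbb E_{\bar Q}W$. Therefore

$$\mathbb E_PW-\mathbb E_{\bar Q}W\le\int_0^\infty\big\{P(W>w)-\mathbb P(\Phi(Y^{(\nu)})>w)\big\}\,dw .$$

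The integrand is at most $P(W>w)$. Each nonempty set $\{\Phi>w\}$ is an increasing union of half-lines $[u,\infty)$. By the definition of $D$, the integrand is therefore also at most $D\sqrt{P(W>w)/n}$. ∎

### 6.9 Proof of Lemma 4

Take

$$W=\log\Big(1+\frac{\varepsilon}{1-\varepsilon}\Lambda\Big)=\log\frac p{\bar q}+\sum_{j=1}^t\log\{1-\varepsilon+\varepsilon L(x_j)\}-\log(1-\varepsilon).$$

The first expression shows that $W$ is a nonnegative, increasing, convex function of $Y$. All terms are integrable under $P$ and $\bar Q$, since $W\le\sum_j\log(1+L(x_j))$ and $\mathbb E_1L^\gamma<\infty$.

The laws $P$ and $\bar Q$ have the same one-dimensional marginals, so the sum over $j$ has the same expectation under both. What remains is their Jeffreys divergence:

$$\mathbb E_PW-\mathbb E_{\bar Q}W=\int(p-\bar q)\log\frac p{\bar q}\ge4H^2(P,\bar Q)\ge\frac{c\kappa^2I}n.\tag{10}$$

Here we used $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ and Proposition 2.

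On $\{W>w\}$ we have $\varepsilon q_1>w(1-\varepsilon)q_0$. On this set, therefore, $p\le(1+1/w)\varepsilon q_1$ and $\min(\varepsilon\Lambda,1)\ge\min(w,1)/2$. Markov's inequality gives

$$P(W>w)\le(1+1/w)\,\varepsilon\,Q_1(W>w)\le\frac{4I}{n\min(w,1)^2}.$$

Use the trivial bound $1$ for $w\le n^{-1/2}$. Since $I\ge1$ and $M\ge\log n$,

$$\int_0^M\sqrt{P(W>w)}\,dw\le n^{-1/2}+2\sqrt{I/n}\,\big(\tfrac12\log n+M\big)\le CM\sqrt{I/n}.$$

For $w\ge1$, we also have $P(W>w)\le Q_1(\Lambda>e^{w-1})\le e^{B-\gamma(w-1)}$. Hence $\int_M^\infty P(W>w)\,dw\le e/n^2$.

Lemma 3 and (10) now give $c\kappa^2I\le CDM\sqrt I+e/n$. The last term is negligible because $\kappa^2I\ge1$. ∎

### 6.10 Proof of Lemma 5

Take $u=\mathbb EY^{(t)}-x$, so that $a_u\ge0.99\varepsilon$. For $k\le3t/4$ we have $\mathbb EY^{(k)}+x\le u$. Hence $b_u\le\mathbb P(\nu>3t/4)+n^{-2}$.

If $\nu>3t/4$, then $4\nu\ge3t+1$, and so $\nu(\nu-1)\ge\frac9{16}t(t-1)$. Also $\mathbb E\nu(\nu-1)\le t(t-1)\varepsilon^2$. By Markov's inequality,

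$$b_u\le\tfrac{16}9\varepsilon^2+n^{-2}\le\tfrac89\varepsilon+\tfrac1{100}\varepsilon\le0.9\,\varepsilon .$$

It follows that $D\ge0.09\sqrt{n\varepsilon}\ge\sqrt s/12$. ∎

### 6.11 Proof of Corollary 1

In (a)–(d), Condition (R) holds. In (a)–(c), $\kappa$ is bounded away from zero, so by Proposition 1 and Theorem 2 it is enough to decide whether $I$ grows or decays polynomially.

Let $Z=\log(\varepsilon\Lambda)$. For $\lambda\in[0,1]$, put

$$\Gamma(\lambda)=\log\mathbb E_1e^{\lambda Z}=\lambda\log\varepsilon+t[\psi((1+\lambda)\theta)-(1+\lambda)\psi(\theta)].$$

The identity $\min(e^Z,1)=e^{\lambda Z}e^{-\lambda Z_+-(1-\lambda)Z_-}$ gives $I\le se^{\Gamma(\lambda)}$.

In (a) and (b), let $\lambda$ minimize $\Gamma$ on $[0,1]$, and tilt $Q_1$ by $e^{\lambda Z}$. Under the tilted law, $Z$ has mean $\Gamma'(\lambda)$ and variance $\Gamma''(\lambda)=O(\log n)$. The mean is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case,

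$$\lambda Z_++(1-\lambda)Z_-\le|Z-\Gamma'(\lambda)|.$$

Jensen's inequality yields $I\ge s\exp\{\Gamma(\lambda)-\sqrt{\Gamma''(\lambda)}\}$. Therefore

$$\log I=\log s+\min_{[0,1]}\Gamma+O(\sqrt{\log n}).$$

This gives (b). In (a), it shows that

$$\frac{\log I}{\log n}\to\min_{0\le\lambda\le1}\{1-(1+\lambda)\beta+r\lambda(1+\lambda)\}=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\1-\beta,&r\ge\beta.\end{cases}$$

This limit has the sign of $r-\rho^*(\beta)$.

In (c), $\varepsilon\Lambda\ge1$ exactly when $Y\ge(\beta/\theta+o(1))\log n$. Since $Q_1(Y\ge y)\ge e^{-(1-\theta)y}$, we get $I\ge n^{1-\beta/\theta+o(1)}$. If instead $\theta<\beta$, choose $\lambda$ with $1/\beta<1+\lambda<\min(2,1/\theta)$. Then $I\le se^{\Gamma(\lambda)}=n^{1-(1+\lambda)\beta+o(1)}\to0$.

In (d), (4) gives $\kappa^2I\asymp n^{4r-1-2\beta}$, and Theorems 1 and 2 apply. ∎

### 6.12 Proof of Corollary 2

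By Proposition 1, $I(s_0)\ge c_0^2/9$. By (3), $I(s)\ge c_0^2s/(9s_0)$. Theorem 3 then gives (b).

For (a), it remains to check that $\liminf\kappa>0$. Suppose that $\kappa\to0$ along a subsequence. Since $h$ is strictly increasing in $\theta$, we have $\theta\to0$, so (R) holds along that subsequence. Then (4) gives $I(s_0)\le Cs_0^2/n\to0$, a contradiction. ∎

## A Appendix

### A.1 Proof of Proposition 1

We use the truncated second moment method, as do Ingster (1997) and Stoepker et al. (2024). We may assume $I\le1$. Put $\tilde\Lambda=\Lambda\mathbf 1\{\varepsilon\Lambda\le1\}$. Then $I=I_1+I_2$, where

$$I_1=sQ_1(\varepsilon\Lambda>1),\qquad I_2=s\varepsilon\,\mathbb E_0\tilde\Lambda^2.$$

Let $R$ be the average over $\mathcal S$ of $\prod_{i\in\mathcal S}\tilde\Lambda_i$. Under $H_0$, we have $\mathbb ER=(1-I_1/s)^s\ge1-I_1$. By (5),

$$\mathbb ER^2\le\mathbb E\max(1,\mathbb E_0\tilde\Lambda^2)^{O}\le e^{I_2}.$$

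So $\mathbb E(R-1)^2\le2I$. The average power of a level-$\alpha$ test $\phi$ is at most

$$\mathbb E[\phi R]+I_1\le\alpha+\sqrt{2I}+I\le\alpha+3\sqrt I.\qquad∎$$

### A.2 Proof of Proposition 3

(a) Let $F_1=(1-\rho)F_0+\rho\,\mathrm{Unif}[1,2]$, with $t\rho=s^{-2/3}$. Call an entry above $1$ an outlier. The oracle that rejects when it sees an outlier has power $1-(1-\rho)^{st}\to1$.

Compare the alternative with uniformly random $\mathcal S$ to the null with law $\bar F$. The numbers of outliers are $\mathrm{Bin}(st,\rho)$ and $\mathrm{Bin}(nt,\varepsilon\rho)$. Each is within $\rho$ of $\mathrm{Poisson}(st\rho)$ in total variation (Barbour and Hall, 1984).

Under either law, some stream contains two outliers with probability at most $s(t\rho)^2\to0$. Given that this does not happen, and given the number of outliers, the two laws agree by symmetry. Their total variation distance therefore tends to zero.

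(b) Let $k=st^2$, and divide $[0,1]$ into $k$ pairs of equal cells. For $\sigma\in\{-1,1\}^k$, let $F_1$ have density $1+\sigma_j$ and $1-\sigma_j$ on the two cells of pair $j$. Then $h^2=2-\sqrt2$, and $\Lambda=2^t\ge n$ almost surely under $Q_1$. Hence $\kappa=1$ and $I=s$.

Choose $\sigma$ and $\mathcal S$ uniformly. Using $O\le s$ and (5), the second moment of the likelihood ratio is

$$\mathbb E\big(1+\langle\sigma,\sigma'\rangle/k\big)^{tO}\le\mathbb E\,e^{t^2O^2/(2k)}\le\mathbb E\,e^{O/2}\le e^{s^2/n}\to1.\qquad∎$$
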